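# The Limits of Fixed Data Replication in Decentralized Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for nonconvex finite-sum problems can spend storage to avoid full gradients. We ask how much communication storage can save. Suppose that each of $K$ workers keeps $r\le K/2$ times its share of the $L$-smooth sample losses, in a layout fixed before the data, and has first-order oracle access to these losses only. Let $\Delta$ bound the initial optimality gap. We prove that, in high dimension and for small $\epsilon$, every randomized method needs $\Omega(L\Delta/(\epsilon^2\log 2r))$ communication rounds to find an $\epsilon$-stationary point. This holds for every layout and every network, even with messages of unlimited size. On networks of bounded diameter, we match the bound up to a constant with a method that also has optimal sample complexity. For every $r$, we also construct networks with spectral gap $1-\lambda$ that require $\Omega(L\Delta/(\sqrt{1-\lambda}\,\epsilon^2))$ rounds, which is the rate for disjoint data.

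## Introduction

Communication is often the main cost of training a model on many machines. We study the decentralized nonconvex finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),\qquad N=Kn, \tag{1}$$

where $K$ workers are connected by a network, each $f_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. An *$\epsilon$-accuracy solution* is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Throughout, we write

$$T\triangleq L\Delta/\epsilon^2 .$$

For workers holding $n$ disjoint samples each, Zhan, Wu, and Gao (2022) proposed EDSGD and stated a communication complexity of $O(1/((1-\lambda)\epsilon^2))$. EDSGD pays with storage: each worker keeps a table of $n$ gradients, and in return needs no periodic full gradient. The communication complexity was later improved to $T/\sqrt{1-\lambda}$ in the leading term (Luo and Ye 2022), which matches the known lower bounds (Sun and Hong 2019; Lu and De Sa 2021).

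These lower bounds leave open a way to improve EDSGD further. A worker that can afford a gradient table might instead store copies of other workers' samples. The standard hard instances split a chain between two kinds of local functions, so a worker holding one of each kind solves them without communicating. If every worker held half of the dataset, one might expect to need very few rounds.

We show that, for layouts fixed before the data, this expectation is wrong. The difficulty is that a sample now belongs to many workers, and the hard instance must stop all of them at once. Our instance attaches to each worker a small *mark* that this worker cannot remove. The mark doubles at every link of a chain, and after $O(\log 2r)$ links it stops the worker. Our contributions are as follows.

- We prove an $\Omega(T/\log 2r)$ round lower bound for all randomized first-order methods in high dimension. It holds for every fixed layout with $rn\le N/2$ samples per worker, once $T$ exceeds a constant multiple of $\log 2r$.
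- We show that the logarithmic saving can be attained. On networks of bounded diameter, a variant of EDSGD needs $O(1+T/\log 2r)$ rounds and $O(N+\sqrt N\,T)$ sample gradients.
- We extend the lower bound to account for distances. For small $\epsilon$, this determines the trade-off on every network, up to a factor $O(\log K)$ in rounds and a factor $2$ in storage.
- We deduce that, with enough workers, *average* similarity of the local losses gives only a logarithmic saving in rounds.

| Result | Storage factor | Sample | Communication | Network |
|---|---|---|---|---|
| EDSGD (Zhan, Wu, and Gao 2022) | $1$ | $O\big(\frac{\sqrt N}{(1-\lambda)\epsilon^2}\big)$ | $O\big(\frac1{(1-\lambda)\epsilon^2}\big)$ | any |
| DEAREST (Luo and Ye 2022) | $1$ | $O(N+\sqrt NT)$ | $O\big(\frac T{\sqrt{1-\lambda}}\big)$ | any |
| Lu and De Sa (2021) | $1$ | – | $\Omega\big(\frac T{\sqrt{1-\lambda}}\big)$ | worst case |
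| Theorem 1 | $r\le K/2$ | – | $\Omega\big(\frac T{\log 2r}\big)$ | any |
| Theorem 2 | $r$ | $O(N+\sqrt NT)$ | $O\big(\frac{DT}{\log 2r}\big)$ | diameter $D$ |
| Corollary 1(ii) | $r$ | – | $\Omega\big(\frac T{\sqrt{1-\lambda}}\big)$ | worst case, large $K$ |

Table 1: Leading terms for small $\epsilon$. Earlier bounds are quoted as stated by their authors.

## Related Works

Variance reduction was combined with gradient tracking in DGET (Sun, Lu, and Hong 2020) and GT-SARAH (Xin, Khan, and Kar 2022). EDSGD replaces their estimator by ZeroSARAH (Li and Richtárik 2021). DEAREST attains the sample complexity $O(N+\sqrt NT)$, which is optimal even when each loss is $L$-smooth (Peng, Tang, and Jia 2026). These decentralized methods, and the corresponding communication lower bounds, use disjoint local datasets.

The closest work on extra storage is by Lee et al. (2015). For strongly convex problems, they fill spare memory with random samples and obtain round bounds that improve polynomially with the local sample size. Gradient coding replicates data to tolerate stragglers (Tandon et al. 2017), and Raviv et al. (2018) use expander layouts for that purpose. We use the same kind of layout.

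Replication makes the local losses similar. If *every* local Hessian is within $\delta L$ of the global one, then $O(1+\delta T)$ rounds with a server suffice, given enough local work (Patel et al. 2022). For convex problems, similarity *on average* over the workers already gives polynomial savings (Lin et al. 2023; Jiang, Rodomanov, and Stich 2024). Corollary 2 shows that this fails for nonconvex problems.

Our lower bound uses three known tools: splitting a chain among machines (Arjevani and Shamir 2015), gated nonconvex chains (Carmon et al. 2020), and random embeddings (Woodworth and Srebro 2016; Carmon et al. 2020). The doubling marks are the new ingredient. The local steps in our upper bound use the drift correction of SVRG (Johnson and Zhang 2013) and SCAFFOLD (Karimireddy et al. 2020).

## Replicated Decentralized Stochastic Gradient Descent Method

A *layout with storage factor $r$* consists of sets $\mathcal S_1,\dots,\mathcal S_K$ that cover $[N]$ and satisfy $|\mathcal S_k|\le rn$. Worker $k$ holds the samples in $\mathcal S_k$. We take $r$ to be an integer.

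To define our layout, let $A$ be a doubly stochastic $K\times K$ matrix with at most $r$ nonzero entries per row and

$$\|A-\mathbf 1\mathbf 1^\top/K\|_2\le2/\sqrt r. \tag{2}$$

For $r\le2$, take $A$ to be the identity. For $r\ge3$, some sum of $r$ permutation matrices has all nontrivial singular values at most $2\sqrt{r-1}$ (Marcus, Spielman, and Srivastava 2018), and we divide it by $r$. Split the samples into $K$ shards of size $n$. Worker $k$ stores shard $j$ if $A_{kj}>0$. One holder of each shard also maintains its gradient table.

**Algorithm 1: Replicated EDSGD**

**Input:** integers $q$, $I$, and $B\le N$. Set $\alpha=B/(2N)$, $x^0=0$, $g_i=\nabla f_i(0)$, and $v^0=\nabla F(0)$.

For $s=0,\dots,I-1$:

1. Choose a worker $k$ uniformly. It draws $\lceil\sqrt r\rceil$ independent samples, each by choosing shard $j$ with probability $A_{kj}$ and then a uniform sample of that shard. Let $h$ be the average of their losses.
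2. Starting from $u_0=x^s$, this worker takes $q$ steps
$$u_{t+1}=u_t-\tfrac1L\big(v^s+\nabla h(u_t)-\nabla h(x^s)\big) \tag{3}$$
and broadcasts $x^{s+1}=u_q$.
3. The workers draw a uniform $B$-subset $\mathcal B\subseteq[N]$ and aggregate
$$v^{s+1}=\frac1B\sum_{i\in\mathcal B}\big(\nabla f_i(x^{s+1})-\nabla f_i(x^s)\big)+(1-\alpha)v^s+\alpha\Big(\frac1B\sum_{i\in\mathcal B}\big(\nabla f_i(x^s)-g_i\big)+\frac1N\sum_{i=1}^Ng_i\Big).$$
They then set $g_i=\nabla f_i(x^{s+1})$ for $i\in\mathcal B$.

**Output:** a uniform choice among the $Iq$ local points $u_0,\dots,u_{q-1}$ of all iterations.

Our results use the following assumptions.

**Assumption 1** (Losses). Each $\nabla f_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. The losses may depend on the layout.

**Assumption 2** (Network and methods). The network is connected and undirected. A method with $R$ rounds has $R+1$ computation phases. In each phase, worker $k$ makes at most $Q$ adaptive queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ with $i\in\mathcal S_k$. Between phases, neighbors exchange arbitrary messages. The workers share a random seed, and the output is any measurable function of the seed and all answers. The numbers $Q$ and $R$ are arbitrary but do not depend on $d$.

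A method *succeeds* if it finds an $\epsilon$-accuracy solution for all losses satisfying Assumption 1, in every dimension. The time-averaged criterion used for EDSGD is covered, since the output may be the network average at a random iteration. Below, $c>0$ and $C$ are absolute constants.

**Theorem 1.** *Let $1\le r\le K/2$. Under Assumptions 1–2, for every network and every layout with storage factor $r$, a method that succeeds has*

$$R\ge\Big\lfloor\frac{cT}{\log 2r}\Big\rfloor .$$

*The hard instance has dimension polynomial in $K$, $T$, and $Q$.*

**Theorem 2.** *Let $1\le r\le K$, let the network have diameter $D$, and use the layout defined by $A$. Put $\delta=\sqrt5\,r^{-1/4}$. Let $q$ be the largest positive integer with $q2^q\delta\le1/10$, or $q=1$ if there is none. Set $B=\min\{N,\lceil32q\sqrt N\rceil\}$ and $I=\lceil65T/q\rceil$. Under Assumptions 1–2, Algorithm 1 succeeds with*

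$$O\Big(D+\frac{DT}{\log 2r}\Big)\text{ rounds}\qquad\text{and}\qquad O(N+\sqrt N\,T)\text{ sample gradients}.$$

*Each message contains $O(1)$ vectors.*

**Remark 1** (Communication complexity). If $D=O(1)$, $r\le K/2$, and $T\ge C\log 2r$, then the best fixed layout needs $\Theta(T/\log 2r)$ rounds. At $r=K/2$, two workers can hold the whole dataset, yet the saving over gradient descent is only $\Theta(\log K)$.

**Remark 2** (Sample complexity). The saving does not increase the order of the sample complexity. Algorithm 1 computes one full gradient at the start and then uses batches of size $O(\sqrt N\log 2r)$.

On a sparse network, replication can also shorten the distance that information travels. The next result limits this effect.

**Theorem 3.** *Let $\rho\ge1$ be an integer. Suppose that there are $H$ sets of workers, each of size at most $K/(2r)$, such that every ball of radius $\rho-1$ lies in one of them. Under Assumptions 1–2, for every layout with storage factor $r$, a method that succeeds has*

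$$R\ge\rho\Big\lfloor\frac{cT}{\log 2H}\Big\rfloor .$$

**Corollary 1.**

*(i) Let $r\le K/2$, and let $\rho_r$ be the least radius of a ball with more than $K/(2r)$ workers. Every layout with factor $r$ needs at least $\rho_r\lfloor cT/\log 2K\rfloor$ rounds. Some layout with factor $2r$ needs only $O(\rho_r(1+T))$ rounds.*

*(ii) For every integer $\kappa\ge2$ and arbitrarily large $H$, there is a network with $K=\Theta(H\kappa)$ workers and a symmetric doubly stochastic mixing matrix with $1-\lambda=\Theta(\kappa^{-2})$ for which the following holds. If $r\le\sqrt H$ and $T\ge C\log H$, every layout with factor $r$ needs $\Omega(T/\sqrt{1-\lambda})$ rounds.*

Our last result concerns the usual model with one local loss per worker.

**Corollary 2.** *Let $0<\delta\le1/2$, $K\ge10/\delta^2$, and $T\ge C\log(1/\delta)$. On the complete network, let worker $k$ have oracle access to an $L$-smooth loss $h_k$. Suppose that $F=\frac1K\sum_kh_k$ satisfies $F(0)-\inf F\le\Delta$ and*

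$$\frac1K\sum_{k=1}^K\|\nabla(h_k-F)(x)-\nabla(h_k-F)(x')\|^2\le\delta^2L^2\|x-x'\|^2\quad\text{for all }x,x'.$$

*The dimension-free round complexity of this class is $\Theta(T/\log(1/\delta))$.*

## Theoretical Analysis

### Lower bounds

Both lower bounds follow from a statement without a network. Fix sets $\mathcal U_1,\dots,\mathcal U_H\subseteq[N]$. In each stage of a *staged method*, agent $a\in[H]$ makes at most $Q$ adaptive queries to samples in $\mathcal U_a$. It sees the seed, all answers from earlier stages, and its own answers from the current stage. The output may depend on the seed and all answers.

**Proposition 1.** *Suppose that $|\mathcal U_a|\le N/2$ for all $a$ and $\sum_a|\mathcal U_a|\le pN$, where $1\le p\le H$. For every staged method with $1\le J\le cT/\log 2p$ stages, there are losses satisfying Assumption 1 for which $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. Their dimension is polynomial in $H$, $J$, and $Q$.*

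We first construct the losses and then prove three lemmas about them.

**Levels.** Let $\ell=1+\lceil\log_2(16\sqrt p)\rceil$. There are $M=(J+1)\ell$ levels, divided into $J+1$ consecutive blocks of length $\ell$. Level $j$ has a scale $\theta_j$. Within a block, the scale doubles from each level to the next and ends at $8$. Thus every block starts at the scale

$$\theta_1\in\Big(\frac1{4\sqrt p},\frac1{2\sqrt p}\Big].$$

Put $\zeta=1/(40\sqrt H)$, so that $\zeta\le\theta_1/10$.

Level $j$ has a variable $w_j=(y_j,z_j)\in\mathbb R\times\mathbb R^H$. The scalar $y_j$ measures progress, and $z_{j,a}$ is the mark of agent $a$. We work on the convex domain

$$\mathcal W=\{w:\|w_j\|<5\text{ for all }j\}.$$

Call a sample *light* if it belongs to at most $4p$ of the sets $\mathcal U_a$. At least three quarters of the samples are light.

**Links.** Fix three $C^\infty$ functions on $\mathbb R$:

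- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $b$ takes values in $[0,1]$, equals $1$ on $[1/2,6]$, and vanishes outside $[1/4,7]$.
- $\sigma$ has compact support, satisfies $|\sigma|\le7$, and equals the identity on $[-6,6]$.

Let $\omega(\xi)=(\xi-7)b(\xi)$. Then $-112\xi^2\le\omega(\xi)\le0$, and $\omega'=1$ on $(1/2,6)$. Define the gates by $\Gamma_0=1$ and

$$\Gamma_j=\psi\Big(y_j+\theta_j^2\sum_a\omega(z_{j,a}/\theta_j)\Big).$$

Let $C_0=12000$. If level $j$ starts a block, put

$$Y_{i,j}=C_0+y_j+\theta_j\sum_{a:\,i\in\mathcal U_a}z_{j,a} \tag{4}$$

for light $i$, and $Y_{i,j}=0$ for all other $i$. At the remaining levels, for every $i$, put

$$Y_{i,j}=C_0+y_j+\theta_j^2\sum_ab(z_{j-1,a}/\theta_{j-1})\,\sigma(z_{j,a}/\theta_j). \tag{5}$$

We call $\Gamma_{j-1}Y_{i,j}$ the *link into level $j$*. For a constant $P$ chosen below, define

$$\Phi_i(w)=-\sum_{j=1}^M\Gamma_{j-1}Y_{i,j}+P\sum_{j=1}^M\ \sum_{a:\,i\notin\mathcal U_a}(|z_{j,a}|-\zeta)_+^2 . \tag{6}$$

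Equation (4) creates the marks, and Eq. (5) passes them on at twice the scale. The penalty in Eq. (6) removes the mark of agent $a$, but only samples that this agent lacks carry that penalty.

**Embedding.** Let $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^m$. Let $O_1,\dots,O_M$ be independent, uniformly random $m\times(H+1)$ matrices with orthonormal columns.

Fix a smooth function $\chi_0:[0,\infty)\to[0,4.5]$ that is the identity on $[0,4]$ and constant on $[5,\infty)$. For $u\in\mathbb R^m$, let $\chi(u)=\chi_0(\|u\|)u/\|u\|$, with $\chi(0)=0$. The first two derivatives of $\chi$ are bounded independently of $m$. The losses, before rescaling, are

$$f_i(x)=\Phi_i(w(x))+P'\sum_{j=1}^M(\|x_j\|-3)_+^2,\qquad w_j(x)=O_j^\top\chi(x_j). \tag{7}$$

**Lemma 1.** *On $\mathcal W$, we have $0\le Y_{i,j}\le2C_0$, and the gradient and Hessian of each link are bounded in norm by an absolute constant.*

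*Proof.* At most $400/\theta_j^2$ indices $a$ satisfy $z_{j,a}\ge\theta_j/4$. Call them active at level $j$.

Only indices active at level $j-1$ contribute to the last term of Eq. (5), and $\theta_j=2\theta_{j-1}$. Hence this term has absolute value at most $4\cdot400\cdot7=11200$. Its gradient has $O(\theta_j^{-2})$ nonzero entries, each of size $O(\theta_j)$, and so has norm $O(1)$. Its Hessian is block diagonal, with one bounded $2\times2$ block for each $a$.

The same count bounds the first two derivatives of the argument of $\psi$ in $\Gamma_j$. The affine function in Eq. (4) has gradient norm at most $\sqrt{1+4p\theta_1^2}\le\sqrt2$. The claims follow by the chain and product rules. ∎

We can now choose the constants. Each level occurs in at most two links. Thus the gradient of the sum of the links with respect to any one level is bounded by an absolute constant $C_1$. Set $P=40(C_1+1)$. Then $\|\nabla_{x_j}\Phi_i(w(x))\|\le C_2$ for an absolute constant $C_2$. Set $P'=C_2+1$.

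The sum of the links has a block tridiagonal Hessian with bounded blocks, so $\Phi_i$ is $O(1)$-smooth on $\mathcal W$. The map $\chi$ acts on each level separately, and the gradient of $\Phi_i$ is bounded on each level. Therefore every $f_i$ is $L_0$-smooth for an absolute constant $L_0$. Also $f_i(0)\le0$ and $f_i\ge-2C_0M$, which gives

$$F(0)-\inf F\le2C_0M. \tag{8}$$

The next lemma shows that a nearly stationary point has passed every gate.

**Lemma 2.** *If $\|\nabla F(x)\|\le1/8$, then $w=w(x)$ satisfies $y_M\ge2$.*

*Proof.* If $\|x_j\|\ge4$, the last term of Eq. (7) has gradient norm at least $2P'$ at level $j$. This contradicts the hypothesis. Hence $\|x_j\|<4$ for all $j$, and

$$\nabla_{x_j}F=O_j\nabla_{w_j}\bar\Phi+\beta_jx_j,\qquad\bar\Phi=\frac1N\sum_i\Phi_i,$$

where $\beta_j\ge0$, and $\beta_j>0$ only if $\|x_j\|>3$.

Consider the coordinate $z_{j,a}$. At least half of the samples penalize it, and the term $\beta_jz_{j,a}$ has the same sign as the derivative of the penalty. It follows that $P\|(|z_j|-\zeta)_+\|\le C_1+1$. Therefore

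$$\|z_j\|\le\tfrac1{40}+\zeta\sqrt H=\tfrac1{20}.$$

Suppose inductively that $\Gamma_{j-1}=1$. The link into level $j$ contributes at most $-3/4$ to $\partial_{y_j}\bar\Phi$. The next link contributes at most $0$, because $\Gamma_j$ is nondecreasing in $y_j$, while $Y_{i,j+1}$ is nonnegative and independent of $y_j$. Hence $\beta_jy_j\ge5/8$. This gives $y_j>0$, $\beta_j>1/8$, and $\|x_j\|>3$.

The component $x_j^\perp$ orthogonal to the columns of $O_j$ satisfies $\beta_j\|x_j^\perp\|\le1/8$, so $\|x_j^\perp\|\le1$. Thus $y_j^2\ge9-1-1/400$ and $y_j\ge2.8$. The argument of $\psi$ in $\Gamma_j$ is at least $2.8-112/400>2$. So $\Gamma_j=1$, which completes the induction. ∎

For a block $t\le J$ and an agent $a$, define the subspace

$$V_{t,a}=\{w:\ z_{j,a}=\theta_jy_j\text{ for }j\text{ in block }t,\quad w_j=0\text{ for }j\text{ in later blocks}\}.$$

Let $\Pi_{t,a}$ be the orthogonal projection onto it. This projection acts on each level separately. Near $V_{t,a}$, the samples of agent $a$ reveal nothing about the orthogonal directions.

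**Lemma 3.** *If $i\in\mathcal U_a$, then $\Phi_i=\Phi_i\circ\Pi_{t,a}$ on the open set*

$$\Omega=\{w\in\mathcal W:\|w-\Pi_{t,a}w\|<\zeta\}.$$

*Proof.* The segment from $w\in\Omega$ to $\Pi_{t,a}w$ stays in $\Omega$. It therefore suffices to show that the derivatives of $\Phi_i$ along $V_{t,a}^\perp$ vanish on $\Omega$. For $j$ in block $t$, we have

$$|z_{j,a}/\theta_j-y_j|<\zeta(1+1/\theta_j)\le1/8. \tag{9}$$

Since $\omega\le0$, the gate $\Gamma_j$ vanishes identically on $\{y_j<1\}$.

*Later blocks.* At the last level of block $t$ we have $\theta_j=8$, so Eq. (9) gives $y_j<5/8+1/8<1$. At all later levels, $\|w_j\|<\zeta$. Hence all links into later blocks, and all penalties in those blocks, vanish on $\Omega$.

*Block $t$.* The remaining directions correspond to the operators $\mathcal D_j=\partial_{z_{j,a}}-\theta_j\partial_{y_j}$ for $j$ in block $t$. Since $i\in\mathcal U_a$, the penalty involves neither $z_{j,a}$ nor $y_j$.

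If $y_j<1$, then $\mathcal D_j\Gamma_j=0$. If $y_j\ge1$, then Eq. (9) puts $z_{j,a}/\theta_j$ in $(1/2,6)$, where $\omega'=1$. Applying $\mathcal D_j$ to the argument of $\psi$ then gives $\theta_j-\theta_j=0$. So $\mathcal D_j\Gamma_j=0$ in both cases.

If $j$ starts the block, then $\mathcal D_jY_{i,j}=0$ by Eq. (4) and $i\in\mathcal U_a$, or because $Y_{i,j}=0$.

Now suppose that $j$ does not start the block. If $y_{j-1}<1$, the link into level $j$ vanishes locally. Otherwise $b(z_{j-1,a}/\theta_{j-1})$ is locally equal to $1$, so $\mathcal D_{j-1}Y_{i,j}=0$. By Eq. (9), $|z_{j,a}/\theta_j|<6$, and therefore

$$\mathcal D_jY_{i,j}=\theta_j\sigma'(z_{j,a}/\theta_j)-\theta_j=0 .$$

Thus each $\mathcal D_j$ annihilates every term of $\Phi_i$. ∎

*Proof of Proposition 1.* Let $O=\operatorname{diag}(O_1,\dots,O_M)$. Consider an auxiliary run in which agent $a$, during stage $t$, receives answers from Eq. (7) with $\Phi_i$ replaced by $\Phi_i\circ\Pi_{t,a}$.

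These answers depend on $O$ only through $O\Pi_{t,a}$. That matrix also determines $O_j$ on all earlier blocks, and hence all oracles of earlier stages. So every query $x$ of this agent in stage $t$ is a function of the seed and $O\Pi_{t,a}$.

Condition on these two objects. Take an orthonormal basis of $V_{t,a}^\perp$ whose vectors are each supported on one level. For each basis vector $\nu$, the vector $O\nu$ is uniform on the unit sphere of a subspace of dimension at least $m-H$. Since $\|\chi\|<5$,

$$\mathbb E\|w(x)-\Pi_{t,a}w(x)\|^2\le\frac{25M(H+1)}{m-H}.$$

The auxiliary output is independent of $O_M$, so it satisfies $\mathbb Ey_M^2\le25/m$. Choose

$$m=H+\big\lceil50M(H+1)(JHQ+1)/\zeta^2\big\rceil .$$

By Markov's inequality and a union bound, with probability at least $1/2$ every query has $w(x)$ in its set $\Omega$, and the output has $y_M<2$.

On this event, Lemma 3 shows that the auxiliary and true losses agree in a neighborhood of each query. The two runs therefore coincide, by induction on the queries. Lemma 2 gives $\|\nabla F(\hat x)\|>1/8$. By averaging, some fixed $O$ has this property with probability at least $1/2$ over the seed.

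Finally, apply the same argument to the rescaled losses $(L\gamma^2/L_0)f_i(x/\gamma)$, where $\gamma=16L_0\epsilon/L$. They are $L$-smooth, and the gradient threshold $1/8$ becomes $2\epsilon$. By Eq. (8), their initial gap is at most $512C_0L_0M\epsilon^2/L$. Since $M=O(J\log 2p)$, this is at most $\Delta$ when $c$ is small enough. ∎

*Proof of Theorem 1.* Take $\mathcal U_k=\mathcal S_k$, $H=K$, and $p=r$. Each phase is one stage. If $R+1\le\lfloor cT/\log 2r\rfloor$, then Proposition 1 gives $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$. ∎

*Proof of Theorem 3.* Let $\mathcal U_a$ contain the samples held by the $a$-th set of workers. Then $|\mathcal U_a|\le N/2$, and we may take $p=H$.

Group the phases into stages of $\rho$ consecutive phases. Given the seed and the earlier stages, the computation of worker $k$ during a stage depends only on the first $\rho-e$ phases of the workers at distance $e\le\rho-1$ from it. An agent whose set contains this ball can simulate that computation. Each agent needs at most $K\rho Q$ queries per stage.

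Thus a method with $R+1\le J\rho$ is simulated by a staged method with $J$ stages. Apply Proposition 1 with $J=\lfloor cT/\log 2H\rfloor$. The case $J=0$ is trivial. ∎

### Upper bound

The local loss $h$ need not approximate $F$ along its own trajectory, because that trajectory depends on $h$. We compare it with a reference trajectory that does not.

**Lemma 4.** *Let $F$ be $L$-smooth. Let $h$ be a random $L$-smooth function such that, for all fixed $x,x'$,*

$$\mathbb E\|\nabla(h-F)(x)-\nabla(h-F)(x')\|^2\le\delta^2L^2\|x-x'\|^2 . \tag{10}$$

*Suppose that $q=1$ or $q2^q\delta\le1/10$. Run Eq. (3) from fixed $x$ and $v$, and put $e=v-\nabla F(x)$. Then there is a number $G=G(x,v)\ge0$ such that*

$$\mathbb EF(u_q)\le F(x)-\frac G{8L}+\frac{4q}L\|e\|^2,\qquad\mathbb E\|u_q-x\|^2\le\frac{2qG}{L^2},\qquad\sum_{t<q}\mathbb E\|\nabla F(u_t)\|^2\le4G+3q\|e\|^2 .$$

*Proof.* Let $\tilde F=F+\langle e,\cdot\rangle$. Define $\tilde u_0=x$ and $\tilde u_{t+1}=\tilde u_t-\nabla\tilde F(\tilde u_t)/L$, and put $G=\sum_{t<q}\|\nabla\tilde F(\tilde u_t)\|^2$. Then

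$$\tilde F(\tilde u_q)\le\tilde F(x)-\frac G{2L},\qquad\|\tilde u_t-x\|\le\frac{\sqrt{qG}}L,\qquad\|\nabla\tilde F(\tilde u_q)\|\le2\sqrt G .$$

Let $\tau_t=(\mathbb E\|u_t-\tilde u_t\|^2)^{1/2}$, so that $\tau_0=\tau_1=0$. Subtract the two recursions, use the smoothness of $h$, and apply Eq. (10) at the fixed points $\tilde u_t$ and $x$. This gives

$$\tau_{t+1}\le2\tau_t+\delta\sqrt{qG}/L,\qquad\text{and hence}\qquad\tau_t\le\frac{\sqrt{G/q}}{10L}\quad(t\le q).$$

The second claim follows by the triangle inequality. The third follows from $\|\nabla F(u_t)\|\le\|\nabla\tilde F(\tilde u_t)\|+\|e\|+L\|u_t-\tilde u_t\|$.

For the first claim, smoothness gives

$$\mathbb E\tilde F(u_q)\le\tilde F(\tilde u_q)+2\sqrt G\,\tau_q+\tfrac L2\tau_q^2\le\tilde F(x)-\frac G{4L}.$$

Passing from $\tilde F$ to $F$ adds at most $\|e\|\sqrt{2qG}/L\le G/(8L)+4q\|e\|^2/L$. ∎

The next estimate is the ZeroSARAH variance bound (Li and Richtárik 2021), summed over the iterations.

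**Lemma 5.** *Let $E_s=\mathbb E\|v^s-\nabla F(x^s)\|^2$ and $d_s=\mathbb E\|x^{s+1}-x^s\|^2$. Then*

$$\sum_{s<I}E_s\le\frac{8NL^2}{B^2}\sum_{s<I}d_s .$$

*If $B=N$, then every $E_s$ is zero.*

*Proof.* Let $Z_s=\frac1N\sum_i\mathbb E\|\nabla f_i(x^s)-g_i\|^2$ at the start of iteration $s$. The new estimation error is $1-\alpha$ times the old one, plus two centered minibatch averages. Each table entry is refreshed with probability $2\alpha$. Hence

$$E_{s+1}\le(1-\alpha)E_s+\frac{2L^2}Bd_s+\frac{2\alpha^2}BZ_s,$$

$$Z_{s+1}\le(1-2\alpha)\big((1+\alpha)Z_s+(1+1/\alpha)L^2d_s\big)\le(1-\alpha)Z_s+\frac{L^2}\alpha d_s .$$

Sum both inequalities, using $E_0=Z_0=0$. If $B=N$, both centered averages vanish. ∎

*Proof of Theorem 2.* We first check Eq. (10). Given $k$, sampling contributes variance at most $L^2\|x-x'\|^2/\sqrt r$. By Eq. (2), the choice of $k$ contributes at most $4L^2\|x-x'\|^2/r$. So Eq. (10) holds with $\delta^2=5/\sqrt r$.

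Apply Lemma 4 conditionally at each iteration, and let $\mathcal G=\sum_{s<I}\mathbb EG(x^s,v^s)$. Lemma 5 and the choice of $B$ give $q\sum_sE_s\le\mathcal G/64$. Summing the descent inequalities then gives $\mathcal G\le16L\Delta$. Therefore

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{(4+3/64)\,\mathcal G}{Iq}\le\frac{65L\Delta}{Iq}\le\epsilon^2 .$$

Each iteration uses $O(D)$ rounds along a shortest-path tree and $O(q\sqrt N)$ sample gradients. Since $q=\Theta(\log 2r)$ and $q=O(\sqrt N)$, both complexity bounds follow. ∎

### Proofs of the corollaries

*Proof of Corollary 1.* (i) Apply Theorem 3 to the $K$ balls of radius $\rho_r-1$. With factor $2r$, one ball of radius $\rho_r$ can hold all samples. Gradient descent inside that ball takes $O(\rho_r)$ rounds per step.

(ii) Take a 3-regular expander on $H$ vertices, which we call junctions. Replace each edge by a path with $\kappa$ edges, so that $H\kappa\le K\le\frac32H\kappa$. Use the mixing matrix $\mathrm{Id}-\mathcal L/6$, where $\mathcal L$ is the graph Laplacian.

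To estimate the gap, take a function $g$ on the workers. Let $\mathcal E=g^\top\mathcal Lg$, and let $\bar g$ be the mean of $g$ over the junctions. Cauchy–Schwarz along the paths and the expansion of the base graph give $\sum_{\text{junctions}}(g-\bar g)^2=O(\kappa\mathcal E)$. Comparing each worker with an endpoint of its path then gives $\sum_{\text{workers}}(g-\bar g)^2=O(\kappa^2\mathcal E)$. Thus $1-\lambda=\Omega(\kappa^{-2})$. A tent function on one path gives the matching upper bound.

Let $t=\lfloor\log_2(\sqrt H/12)\rfloor$. The ball of radius $(t+1)\kappa$ around a junction has at most $6\cdot2^t\kappa\le K/(2r)$ workers. Every ball of radius $t\kappa$ lies in one of these $H$ balls. Theorem 3 with $\rho=t\kappa+1=\Omega(\kappa\log H)$ gives $R=\Omega(\kappa T)$. ∎

*Proof of Corollary 2.* For the lower bound, take $n=1$, $r=\lceil4/\delta^2\rceil\le K/2$, and $h_k=\sum_jA_{kj}f_j$. These losses are $L$-smooth and average to $F$. They satisfy the similarity condition by Eq. (2). A query to $h_k$ can be simulated by at most $r$ local sample queries, so Theorem 1 applies.

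For the upper bound, apply Lemma 4 repeatedly with $h=h_k$ for a fresh uniform $k$, with $v=\nabla F(x)$, and with the largest admissible $q=\Theta(\log(1/\delta))$. Each application takes $O(1)$ rounds. As in the proof of Theorem 2, $O(1+T/q)$ applications suffice. ∎

## Conclusion

For fixed layouts with storage factor $r\le K/2$, networks of bounded diameter, and small $\epsilon$, the dimension-free communication complexity of problem (1) is $\Theta(L\Delta/(\epsilon^2\log 2r))$. It is attained together with the optimal sample complexity. On subdivided expanders, even polynomially many copies leave the lower bound at $\Omega(L\Delta/(\sqrt{1-\lambda}\,\epsilon^2))$.

Two questions are not settled here. On general networks, our bounds differ by a factor $O(\log K)$ in rounds and a factor $2$ in storage. Also, our losses may depend on the layout. If the layout is drawn at random from a list of $\Lambda$ candidates, applying Proposition 1 to all their sets gives $\lfloor cT/\log(2\Lambda r)\rfloor$ rounds, but this bound becomes weak for layouts of high entropy.
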